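\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Switched Volterra Modes with Completely Monotone Memory:\\
Exact Worst-Case Growth and the Limits of Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

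\begin{document}
\maketitle

\begin{abstract}
We determine how far the regime-by-regime stability criterion for switched Volterra equations can
be relaxed when supercritical regimes are active part of the time. The setting is one intensity
mode with fixed damping $c$, a bounded nonnegative switched branching ratio, and an integrable
completely monotone kernel shared by all regimes. We prove that the supremum of the growth rate
over all signals with a given range and time average is the least concave majorant of the frozen
growth rate. Thus no switching pattern beats a combination of very slow and very fast switching.
For two regimes this gives the critical occupation fraction explicitly. For any number of regimes,
a subcritical average guarantees stability precisely when the longest relaxation time of the kernel
is at most $1/c$ plus its mean delay. The upper bounds extend, through operator norms and with
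dimension-free constants, to noncommuting networks. For two regimes and finite sums of
exponentials, the worst-case rate is also the infimum, over all inner products, of the averaged
logarithmic norm of the Markovian lift. The proof rests on an explicit quadratic form of positive
type. Two examples show that the formula can fail for a kernel that is not completely monotone, and
for completely monotone kernels that differ between regimes.
\end{abstract}

\medskip
\noindent\textbf{Abbreviated title.} Worst-Case Growth of Switched Volterra Modes.

%% ============================================================================
\section{Introduction}
%% ============================================================================

\subsection{The equation and the question}

Consider a network of $n$ nodes whose intensities $\lambda(t)\in\R^n$ obey
\begin{equation}
\label{eq:network}
\dot\lambda(t)=-c\,\lambda(t)+A_{Z(t)}\int_0^t g(t-s)\,\lambda(s)\dd s .
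\end{equation}
Here $c>0$ is the damping, $Z$ is a regime path, $A_z$ is the excitation matrix of regime $z$, and
$g$ is a completely monotone kernel. We absorb the mass of $g$ into $A_z$, so that
$\int_0^\infty g=1$. Equation \eqref{eq:network} is the intensity block of the model of
Herrera-Mar\'in \cite{HM}, in the case where the regimes share one kernel. On a common eigenvector
of the $A_z$ it reduces to
\begin{equation}
\label{eq:mode}
\dot y(t)=-c\,y(t)+\rho(t)\int_0^t g(t-s)\,y(s)\dd s,\qquad y(0)=1,
\end{equation}
where $\rho(t)$ is the modal branching ratio of the active regime.

For constant $\rho\ge0$, the stability threshold is $\rho=c$ \cite[Theorem~4.1]{HM}. Under
switching, \cite{HM} applies this test to every visited regime. That requirement ignores how much
time each regime receives, and it rejects a system that is supercritical only rarely. We ask for
the best criterion that uses this information. If a supercritical regime is active a fraction $p$
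of the time, in an unknown pattern, how fast can $y$ grow?

\subsection{Theoretical gaps and contributions}

Let $\xi(b)$ be the growth rate for the frozen ratio $\rho\equiv b$. Very fast switching produces
$\xi$ of the average of $\rho$, and very slow switching produces the average of $\xi(\rho)$.
Combining the two produces the least concave majorant of $\xi$. The difficulty lies at
intermediate time scales, where the switching may resonate with the memory. Such resonance does
occur in positive systems with delay or age structure \cite{BA,CGL}. We show that in
\eqref{eq:mode} it never raises the growth rate above the concave majorant. The results, all for
a shared kernel except the last, are as follows.

\begin{enumerate}[leftmargin=1.4em,itemsep=4pt]
\item \textbf{The exact worst-case rate} (Sections~\ref{sec:energy} and~\ref{sec:sharp}). Among
signals with values in $[\rho_-,\rho_+]\subset[0,\infty)$ and average
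$\bar\rho\in(\rho_-,\rho_+)$, the supremum of the growth rate is the least concave majorant of
$\xi$ on that interval, evaluated at $\bar\rho$ (Theorem~\ref{thm:main}). Periodic two-regime
signals approach it. The upper bound comes from an estimate valid at every time, with an explicit
constant and no dwell-time condition.

\item \textbf{Optimal stability criteria} (Section~\ref{sec:sharp}). We compute the critical
occupation fraction for two regimes (Corollary~\ref{cor:fraction}). It is zero for kernels with no
exponential moment. We also show that the averaged test $\bar\rho<c$ is valid for all bounded
nonnegative signals if and only if
\[
\frac1{r_0}\le\frac1c+\int_0^\infty t\,g(t)\dd t ,
\]
where $r_0>0$ is the slowest relaxation rate of $g$ (Corollary~\ref{cor:average}). The sufficient
conditions carry over to noncommuting matrices (Corollary~\ref{cor:network}).

\item \textbf{The best logarithmic norm} (Section~\ref{sec:lognorm}). The logarithmic norm used in
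\cite{HM} depends on a choice of inner product \cite[Remark~5.6]{HM}. For two regimes and a
finite lift of \eqref{eq:mode}, optimizing this choice recovers the worst-case rate exactly
(Theorem~\ref{thm:lognorm}).

\item \textbf{Limits of the result} (Section~\ref{sec:examples}). The formula fails for an Erlang
kernel, and for two regimes with different completely monotone kernels
(Proposition~\ref{prop:counter}).
\end{enumerate}

\subsection{Relation to existing theory}

The closest earlier results come from three directions.

First, when $g$ is a single exponential, \eqref{eq:mode} is the linearized SEIR epidemic model with
seasonal transmission. Ma and Ma \cite{MaMa} showed that a subcritical average is sufficient for
extinction in that model. For general kernels, Baca\"er \cite{Bac} derived a small-amplitude
expansion of the threshold, which is the idea behind our counterexamples. The comparison between
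periodic and averaged growth rates can go either way \cite{BA,CGL}. Our results hold at all
amplitudes and for every integrable completely monotone kernel, including singular ones.

Second, Theorem~\ref{thm:main} is related to the question whether stability of all convex
combinations of two positive systems implies stability under arbitrary switching. Gurvits, Shorten
and Mason \cite{GSM} proved this in dimension two, which corresponds to a single exponential, and
disproved it in general. It already fails in dimension three \cite{FMC}. Here a principle of this
kind holds for lifts of any dimension. General occupation-time criteria for switched systems, such
as \cite{Zhai}, are sufficient conditions and impose an average dwell time. Averaged memory gains
also appear in \cite{HM2}, in connection with stability in the mean under Markov switching. Our
estimates are pathwise.

Third, the tools are classical: Stieltjes functions \cite{SSV}, kernels of positive type
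\cite{GLS}, and the storage functions of Willems \cite{Wil}. The lower bound in
Theorem~\ref{thm:main} is a standard chattering construction. To our knowledge, the quadratic
inequality of Lemma~\ref{lem:key} and the matching upper bound are new.

\subsection{Notation and outline}

We write $\wh k(s)=\int_0^\infty e^{-st}k(t)\dd t$ and
\[
(k*f)(t)=\int_0^t k(t-s)f(s)\dd s,\qquad (k\star f)(t)=\int_{-\infty}^t k(t-s)f(s)\dd s .
\]
Section~\ref{sec:setting} collects the basic properties of \eqref{eq:mode}.
Section~\ref{sec:energy} proves the pathwise estimate, and Section~\ref{sec:sharp} derives the
exact rate and the stability criteria. Section~\ref{sec:lognorm} treats logarithmic norms.
Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:discussion} discusses what
remains open.

%% ============================================================================
\section{Functional setting}
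\label{sec:setting}
%% ============================================================================

\subsection{Kernels, signals and frozen growth rates}

The following hypotheses apply everywhere except in Proposition~\ref{prop:counter}.

\begin{assumption}[Shared completely monotone kernel]
\label{ass}
We have $c>0$ and $g(t)=\int e^{-rt}\,\nu(\mathrm dr)$, where $\nu$ is a positive measure on
$(0,\infty)$ and $\int_0^\infty g=1$. Two numbers $0\le\rho_-<\rho_+<\infty$ are given. A
\emph{signal} is a measurable function $\rho:[0,\infty)\to[\rho_-,\rho_+]$.
\end{assumption}

Let $y_\rho$ be the solution of \eqref{eq:mode}. Its growth rate and the upper average of the
signal are
\[
\Lambda(\rho)=\limsup_{t\to\infty}\frac{\log y_\rho(t)}t,\qquad
\langle\rho\rangle=\limsup_{t\to\infty}\frac1t\int_0^t\rho(s)\dd s .
\]
A \emph{two-regime signal} takes only the values $\rho_\pm$ and has locally finitely many jumps.

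Put $r_0=\inf\operatorname{supp}\nu\ge0$ and $s_0=-\min\{c,r_0\}$. The kernel has an exponential
moment exactly when $r_0>0$. This is class (C1) of \cite{HM}, while the kernels of class (C2) have
$r_0=0$. On $(s_0,\infty)$ the function
\[
L(s)=\frac{s+c}{\wh g(s)}
\]
is positive and smooth, has $L'>0$, and tends to infinity. For $b\ge0$ define
\begin{equation}
\label{eq:xi}
\xi(b)=\inf\{s>s_0:\ L(s)>b\},\qquad \xi_\pm=\xi(\rho_\pm).
\end{equation}
The function $\xi$ is continuous and nondecreasing. It equals $s_0$ on $[0,L(s_0+)]$ and $L^{-1}$
beyond. So whenever $\xi(b)>s_0$, it is the root in $(s_0,\infty)$ of the modal characteristic
equation $s+c=b\,\wh g(s)$, and $\xi'(b)=1/L'(\xi(b))$.

\begin{lemma}[Comparison and continuity]
\label{lem:basic}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item We have $y_\rho(t)\ge e^{-ct}$. The solution does not decrease if $\rho$ is increased or a
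nonnegative forcing is added. Moreover $y_\rho(t+s)\ge y_\rho(t)\,y_{\rho(t+\cdot)}(s)$.
\item For a constant $b\ge0$ and $s>\xi(b)$, we have $\wh{y_b}(s)=1/(s+c-b\,\wh g(s))$. If $b>0$,
then $t^{-1}\log y_b(t)\to\xi(b)$ and $y_b(t)\le e^{\xi(b)t}$.
\item If signals $\rho_k$ converge weak-$*$ to $\rho$ in $L^\infty(0,T)$, then
$y_{\rho_k}(T)\to y_\rho(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Ty=e^{-c\,\cdot}*\big(\rho\,(g*y)\big)$. On $C[0,T]$ we have
$\|\mathcal T^k\|\le(\rho_+T)^k/k!$. Hence \eqref{eq:mode} has the unique solution
\begin{equation}
\label{eq:neumann}
y_\rho=\sum_{k\ge0}\mathcal T^k e^{-c\,\cdot}.
\end{equation}
The operator $\mathcal T$ is positive and monotone in $\rho$, which gives the first two claims of
(a). The function $y_\rho(t+\cdot)$ solves the equation for the shifted signal, with initial value
$y_\rho(t)$ and a nonnegative forcing contributed by the past. This gives the third.

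For (b), Tonelli's theorem applied to \eqref{eq:neumann} gives
$\wh{y_b}(s)=\sum_k b^k\,\wh g(s)^k/(s+c)^{k+1}$ for $s>-c$. Also $\wh{y_b}(s)=\infty$ for
$s\le-c$, and $\wh g(s)=\infty$ for $s<-r_0$. This proves the formula and shows that, for $b>0$,
the abscissa of convergence is $\xi(b)$. By (a), $\log y_b$ is superadditive. So
$t^{-1}\log y_b(t)$ converges to its supremum, and the limit must be that abscissa.

For (c), the functions $y_{\rho_k}$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. Every
uniform limit point satisfies the integrated form of \eqref{eq:mode} for $\rho$, and therefore
equals $y_\rho$.
\end{proof}

\subsection{Absorbing the lowest regime into the kernel}

We treat the switched equation as a perturbation of the frozen regime $\rho_-$. Put
\[
R=y_{\rho_-},\qquad h=g*R\ge0 .
\]
By Lemma~\ref{lem:basic}(b),
\begin{equation}
\label{eq:hhat}
\wh h(s)=\frac1{L(s)-\rho_-},\qquad s>\xi_- .
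\end{equation}
If $\rho_-=0$, then $h$ is the convolution of $e^{-ct}$ with a positive mixture of exponentials.
This structure persists for every $\rho_-\ge0$.

\begin{lemma}[Structure of the response kernel]
\label{lem:structure}
There is a positive measure $\sigma$ on $[-\xi_-,\infty)$ such that
\[
\wh h(s)=\int\frac{\sigma(\mathrm dr)}{(s+c)(s+r)},\qquad s>\xi_- .
\]
\end{lemma}

\begin{proof}
We use the following characterization of Stieltjes functions \cite[Ch.~7]{SSV}. Suppose $F$ is
holomorphic on $\C\setminus(-\infty,0]$, is positive on $(0,\infty)$, has nonpositive imaginary
part in the upper half-plane, and satisfies $F(+\infty)=0$. Then
$F(s)=\int_{[0,\infty)}(s+r)^{-1}\sigma(\mathrm dr)$ for a positive measure $\sigma$.

The function $\wh g(s)=\int(s+r)^{-1}\nu(\mathrm dr)$ is holomorphic and zero-free off
$(-\infty,-r_0]$, with negative imaginary part in the upper half-plane. Since
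$\xi_-\ge\max\{-c,-r_0\}$, the function
\[
\psi(s)=\frac1{\wh g(s)}-\frac{\rho_-}{s+c}
\]
is holomorphic off $(-\infty,\xi_-]$ and has positive imaginary part in the upper half-plane. On
$(\xi_-,\infty)$ it equals $(L(s)-\rho_-)/(s+c)>0$, and $\psi(+\infty)=\infty$. Apply the
characterization to $1/\psi(\xi_-+\cdot)$, and note that $\wh h(s)=1/\big((s+c)\psi(s)\big)$.
\end{proof}

%% ============================================================================
\section{A quadratic inequality and a pathwise estimate}
\label{sec:energy}
%% ============================================================================

\subsection{A form of positive type}

Fix numbers $\xi_-\le\eta<\zeta$ and define
\begin{equation}
\label{eq:constants}
a=\zeta-\eta,\qquad m=-\wh h\,'(\zeta)>0,\qquad \beta=\wh h(\zeta)-am,\qquad
H(t)=\int_0^\infty e^{-\zeta s}h(t+s)\dd s .
\end{equation}
Then $H(0)=\wh h(\zeta)$, and $\wh H(\zeta)=m$ by Tonelli's theorem. The next lemma is the core of
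the paper. Its hypothesis $\beta\ge0$ involves $\wh h$ and its derivative at one real point.
Complete monotonicity turns this into positivity at every frequency.

\begin{lemma}[Quadratic inequality]
\label{lem:key}
Suppose $\beta\ge0$. Let $f$ be real and measurable on $(-\infty,t]$, with $e^{-\zeta s}f(s)$
bounded. Put $u=h\star f$ and $U=H\star f$. Then
\begin{equation}
\label{eq:key}
U(t)^2\le V(t):=2m\int_{-\infty}^t e^{2\eta(t-s)}f(s)\big(2aU(s)-u(s)+\beta f(s)\big)\dd s .
\end{equation}
\end{lemma}

\begin{proof}
By translation we may take $t=0$. The functions $f,u,U$ are $O(e^{\zeta s})$ and do not depend on
$\eta$, so $V(0)$ is continuous in $\eta<\zeta$. Since $\beta$ increases with $\eta$, it is enough
to treat $\eta>\xi_-$.

\emph{Step 1: the form.} For $s\ge0$ set
\[
k(s)=e^{-\eta s}h(s),\qquad K(s)=e^{-\eta s}H(s)=\int_0^\infty e^{-av}k(s+v)\dd v,\qquad q=2aK-k .
\]
These functions are integrable because $\wh h(\eta)<\infty$. On real $L^2(0,\infty)$ define the
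bounded symmetric form
\[
Q(F_1,F_2)=\int_0^\infty\!\!\int_0^\infty q(|s-v|)F_1(s)F_2(v)\dd s\dd v
+2\beta\int_0^\infty F_1F_2 .
\]
The function $F(s)=e^{\eta s}f(-s)$ is $O(e^{-as})$, and substitution gives $V(0)=m\,Q(F,F)$.

\emph{Step 2: positivity.} By Plancherel's theorem, $Q$ is positive semidefinite if
\[
J(\omega):=\re\wh q(i\omega)+\beta\ge0\qquad\text{for all }\omega\in\R .
\]
Both $\beta=\int_0^\infty(1-as)e^{-as}k(s)\dd s$ and $J(\omega)$ are bounded linear functionals of
$k\in L^1(0,\infty)$. We first evaluate them on $e^{-xs}$, with $x>0$. In that case
$q(s)=\frac{a-x}{a+x}e^{-xs}$, and the two functionals equal
\[
\phi(x):=\frac{x}{(a+x)^2}
\qquad\text{and}\qquad
\phi(x)\Big(\frac{a^2-x^2}{x^2+\omega^2}+1\Big)=\phi(x)\,\frac{a^2+\omega^2}{x^2+\omega^2}.
\]
Next put $\gamma=c+\eta>0$ and
\[
k_x(s)=(e^{-\gamma\,\cdot}*e^{-x\,\cdot})(s)=\frac{e^{-xs}-e^{-\gamma s}}{\gamma-x}.
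\]
On $k_x$ the first functional equals $\beta_x=(\phi(x)-\phi(\gamma))/(\gamma-x)$, and the second
equals
\[
\frac{a^2+\omega^2}{\gamma-x}
\Big(\frac{\phi(x)}{x^2+\omega^2}-\frac{\phi(\gamma)}{\gamma^2+\omega^2}\Big)
=\frac{a^2+\omega^2}{\gamma^2+\omega^2}
\Big(\beta_x+\frac{(\gamma+x)\,\phi(x)}{x^2+\omega^2}\Big).
\]
The case $x=\gamma$ follows by continuity. By Lemma~\ref{lem:structure},
$k=\int k_x\,\sigma_\eta(\mathrm dx)$, where $\sigma_\eta$ is the image of $\sigma$ under
$r\mapsto r+\eta$. This measure is supported in $[\eta-\xi_-,\infty)\subset(0,\infty)$, and
$\int\|k_x\|_{L^1}\,\sigma_\eta(\mathrm dx)=\wh h(\eta)<\infty$. Integrating in $x$ gives
\begin{equation}
\label{eq:symbol}
J(\omega)=\frac{a^2+\omega^2}{\gamma^2+\omega^2}
\Big(\beta+\int\frac{(\gamma+x)\,\phi(x)}{x^2+\omega^2}\,\sigma_\eta(\mathrm dx)\Big)\ge0 .
\end{equation}

\emph{Step 3: a reproducing identity.} We have $K'=aK-k$, so $q=K'+aK$. Also
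$K(0)=\wh h(\zeta)$ and $\wh q(a)=2am-\wh h(\zeta)$. Therefore
\[
\int_0^s q(s-v)e^{-av}\dd v=K(s)-\wh h(\zeta)e^{-as},\qquad
\int_s^\infty q(v-s)e^{-av}\dd v=\big(2am-\wh h(\zeta)\big)e^{-as}.
\]
The sum of these two integrals is $K(s)-2\beta e^{-as}$. With $E(s)=e^{-as}$, it follows that
$Q(F_1,E)=\int_0^\infty KF_1$ for every $F_1\in L^2$. In particular $Q(F,E)=U(0)$ and $Q(E,E)=m$.
The Cauchy--Schwarz inequality for $Q$ now gives $U(0)^2\le m\,Q(F,F)=V(0)$.
\end{proof}

\subsection{Growth along an arbitrary signal}

\begin{definition}[Admissible line]
\label{def:line}
Let $\rho_1\in(\rho_-,\rho_+]$ satisfy $\xi(\rho_1)>\xi_-$. An affine function $\ell$, with slope
$\ell'$, is \emph{admissible at $\rho_1$} if
\[
\ell(\rho_1)=\xi(\rho_1),\qquad \ell(\rho_-)\ge\xi_-,\qquad 0<\ell'\le\xi'(\rho_1),
\]
and if $\ell'=\xi'(\rho_1)$ in the case $\rho_1<\rho_+$.
\end{definition}

\begin{theorem}[Pathwise estimate]
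\label{thm:path}
Let $\ell$ be admissible at $\rho_1$, and put $\zeta=\xi(\rho_1)$. For every signal and every
$t\ge0$,
\begin{equation}
\label{eq:path}
y_\rho(t)\le\big(1+\rho_1|\wh g\,'(\zeta)|\big)\exp\Big(\int_0^t\ell(\rho(s))\dd s\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta=\ell(\rho_-)\in[\xi_-,\zeta)$ and $\Delta=\rho_1-\rho_-$, and use the notation
\eqref{eq:constants}. By \eqref{eq:hhat},
\[
\wh h(\zeta)=\frac1\Delta,\qquad m=\frac{L'(\zeta)}{\Delta^2},\qquad \ell'=\frac a\Delta,\qquad
\beta=\frac1\Delta\Big(1-\frac{\ell'}{\xi'(\rho_1)}\Big).
\]
Hence $\beta\ge0$, and $\beta=0$ unless $\rho_1=\rho_+$. In both cases, every
$d\in[0,\rho_+-\rho_-]$ satisfies $1-\beta d\ge1-\beta\Delta=am\Delta$. So for all real numbers
$u,U$, and $f=d\cdot u$,
\begin{equation}
\label{eq:pointwise}
m f\,(2aU-u+\beta f)\le amd\,\big(2Uu-m\Delta u^2\big)\le\ell'd\,U^2 .
\end{equation}
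Equality holds throughout when $d=\Delta$ and $U=m\Delta u$.

\emph{Step 1: adding a past.} Set $\rho=\rho_1$ on $(-\infty,0)$. Because
$\zeta+c=\rho_1\wh g(\zeta)$, the function $Y(t)=e^{\zeta t}$ solves
\[
\dot Y=-cY+\rho\,(g\star Y)
\]
for $t<0$. Continue it as a solution for $t>0$. The past contributes a bounded nonnegative forcing,
so $y_\rho\le Y$ by Lemma~\ref{lem:basic}(a).

Put $u=g\star Y$ and $f=(\rho-\rho_-)u\ge0$. Since $\zeta+c>0$, we have
$Y=e^{-c\,\cdot}\star(f+\rho_-\,g\star Y)$. In the norm $\sup_{s\le T}e^{-\zeta s}|Y(s)|$, the
operator $Y\mapsto\rho_-\,e^{-c\,\cdot}\star(g\star Y)$ has norm at most $\rho_-/\rho_1<1$. Summing
its Neumann series and comparing with \eqref{eq:neumann} gives $Y=R\star f$. Hence $u=h\star f$.
Let $U$ and $V$ be as in Lemma~\ref{lem:key}.

\emph{Step 2: a differential inequality.} The function $V$ is locally absolutely continuous. By
\eqref{eq:pointwise} and then \eqref{eq:key}, almost everywhere
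\[
\dot V\le2\eta V+2\ell'(\rho-\rho_-)U^2\le2\,\ell(\rho)\,V .
\]
For $s<0$ we have $u(s)=\wh g(\zeta)e^{\zeta s}$, $f=\Delta u$ and $U=m\Delta u$. This is the
equality case of \eqref{eq:pointwise}, so
$V(0)=2a\int_{-\infty}^0e^{-2\eta s}U(s)^2\dd s=U(0)^2$. Gr\"onwall's inequality yields
\[
U(t)\le V(t)^{1/2}\le m\Delta\,\wh g(\zeta)\exp\Big(\int_0^t\ell(\rho(s))\dd s\Big).
\]

\emph{Step 3: return to the solution.} By Lemma~\ref{lem:basic}(a),
\[
h(t+s)\ge\int_0^s g(s-v)R(t+v)\dd v\ge R(t)\,h(s).
\]
Thus $H\ge\wh h(\zeta)R=R/\Delta$. As $f\ge0$, this gives $y_\rho\le Y\le\Delta U$. Finally,
$m\Delta^2\wh g(\zeta)=L'(\zeta)\wh g(\zeta)=1+\rho_1|\wh g\,'(\zeta)|$.
\end{proof}

%% ============================================================================
\section{A sharp occupation-time stability criterion}
\label{sec:sharp}
%% ============================================================================

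\subsection{The worst-case growth rate}

For $\bar\rho=(1-p)\rho_-+p\rho_+$ with $0<p<1$, define
\begin{equation}
\label{eq:Xi}
\Xi(\bar\rho)=\xi_-+(\bar\rho-\rho_-)\max_{\bar\rho\le b\le\rho_+}\frac{\xi(b)-\xi_-}{b-\rho_-}.
\end{equation}

\begin{theorem}[Exact worst-case growth]
\label{thm:main}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item Every signal with $\langle\rho\rangle\le\bar\rho$ satisfies $\Lambda(\rho)\le\Xi(\bar\rho)$.
\item For every $\eps>0$ there is a periodic two-regime signal that equals $\rho_+$ for exactly a
fraction $p$ of its period and satisfies $\Lambda(\rho)\ge\Xi(\bar\rho)-\eps$.
\item $\Xi(\bar\rho)$ is the value at $\bar\rho$ of the least concave majorant of $\xi$ on
$[\rho_-,\rho_+]$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} If $\xi_+=\xi_-$, then $y_\rho(t)\le y_{\rho_+}(t)\le e^{\xi_-t}$ by
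Lemma~\ref{lem:basic}, and we are done. Otherwise $S(b)=(\xi(b)-\xi_-)/(b-\rho_-)$ has a positive
maximum on $[\bar\rho,\rho_+]$, attained at some $\rho_1$. Then $\xi(\rho_1)>\xi_-\ge s_0$, so
$\xi$ is smooth near $\rho_1$. The derivative $S'(\rho_1)$ has the sign of
$\xi'(\rho_1)-S(\rho_1)$.

If $\rho_1>\bar\rho$, then $S'(\rho_1)\ge0$, with equality unless $\rho_1=\rho_+$. So the chord
$\ell(b)=\xi_-+S(\rho_1)(b-\rho_-)$ is admissible at $\rho_1$. If $\rho_1=\bar\rho$, then
$S'(\rho_1)\le0$. So the tangent $\ell$ to $\xi$ at $\rho_1$ satisfies $\ell(\rho_-)\ge\xi_-$ and is
admissible. In both cases $\ell$ is increasing and $\ell(\bar\rho)=\Xi(\bar\rho)$. Now apply
Theorem~\ref{thm:path}.

\emph{(ii) and (iii).} Let $\xi^\#$ be the value of the least concave majorant at $\bar\rho$.
Formula \eqref{eq:Xi} is the value at $\bar\rho$ of a chord of $\xi$, so
$\Xi(\bar\rho)\le\xi^\#$. By (i), it suffices to construct a signal as in (ii) with
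$\Lambda(\rho)\ge\xi^\#-\eps$.

Choose $b_1,b_2\in[\rho_-,\rho_+]$ and $\vartheta\in(0,1)$ with
\[
\vartheta b_1+(1-\vartheta)b_2=\bar\rho,\qquad
\vartheta\,\xi(b_1)+(1-\vartheta)\,\xi(b_2)>\xi^\#-\eps .
\]
Contracting both points slightly towards $\bar\rho$, we may assume $b_1,b_2>0$. Consider the signal
equal to $b_1$ on $[0,\vartheta T)$ and to $b_2$ on $[\vartheta T,T]$. By
Lemma~\ref{lem:basic}(a) and (b), for a sufficiently large $T$ its solution satisfies
\[
y(T)\ge y_{b_1}(\vartheta T)\,y_{b_2}\big((1-\vartheta)T\big)>e^{(\xi^\#-\eps)T}.
\]
Divide $[0,T]$ into equal cells. On each cell, replace the signal by $\rho_+$ followed by $\rho_-$,
keeping its integral over the cell. The resulting signals converge weak-$*$ as the mesh tends to
zero. By Lemma~\ref{lem:basic}(c), one of them still satisfies the strict inequality. Repeat it
with period $T$. Lemma~\ref{lem:basic}(a) gives $y_\rho(kT)\ge y_\rho(T)^k$ for all $k$, so
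$\Lambda(\rho)\ge\xi^\#-\eps$.
\end{proof}

\begin{remark}[The worst signals]
The maximizer $\rho_1$ in \eqref{eq:Xi} identifies the dangerous pattern. If $\rho_1=\bar\rho$, it
is fast switching. If $\rho_1=\rho_+$, it is slow switching. In between, it is intermittent: long
rests in the lower regime alternate with long episodes of fast switching with average $\rho_1$.
\end{remark}

\subsection{The critical fraction and the validity of averaging}

\begin{corollary}[Critical occupation fraction]
\label{cor:fraction}
Let $\rho_-<c<\rho_+$. Put $p_*=0$ if $r_0=0$, and otherwise
\begin{equation}
\label{eq:pstar}
p_*=\frac{|\xi_-|}{\rho_+-\rho_-}\ \min_{0\le s\le\xi_+}\frac{L(s)-\rho_-}{s+|\xi_-|}.
\end{equation}
Every two-regime signal whose upper limiting fraction of time in $\rho_+$ is less than $p_*$ has
$\Lambda(\rho)<0$. For every $p\in(p_*,1)$, some periodic two-regime signal with fraction $p$ has
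$\Lambda(\rho)>0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $\Xi(\bar\rho)$ has the sign of $p-p_*$. If
$r_0=0$, then $\xi_-=0<\xi_+$ and $\Xi(\bar\rho)\ge p\,\xi_+>0$.

Let $r_0>0$. Then $\xi(b)$ has the sign of $b-c$. If $\bar\rho>c$, then
$\Xi(\bar\rho)\ge\xi(\bar\rho)>0$, and taking $s=0$ in \eqref{eq:pstar} shows $p>p_*$. Suppose
$\bar\rho\le c$. In \eqref{eq:Xi}, each $b<c$ contributes a convex combination of $\xi_-$ and
$\xi(b)$, which is negative. The remaining points are $b=L(s)$ with $0\le s\le\xi_+$. Each
contributes a number with the sign of
\[
p\,(\rho_+-\rho_-)-|\xi_-|\,\frac{L(s)-\rho_-}{s+|\xi_-|}.
\]
Maximizing over $s$ proves the claim.
\end{proof}

For kernels of class (C2), therefore, no positive fraction of time in a supercritical regime is
safe for all switching patterns. For class (C1), a positive fraction is always safe.

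Let $\tau=\int_0^\infty t\,g(t)\dd t$ be the mean delay. In the Hawkes interpretation of
\eqref{eq:mode}, $1/c+\tau$ is the mean time between a parent event and its offspring.

\begin{corollary}[When the average decides]
\label{cor:average}
The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item Every bounded measurable $\rho\ge0$ with $\langle\rho\rangle<c$ has $\Lambda(\rho)<0$.
\item $r_0>0$ and $1/r_0\le1/c+\tau$.
\end{enumerate}
If they hold, then every bounded measurable $\rho\ge0$ satisfies
\begin{equation}
\label{eq:gronwall}
y_\rho(t)\le(1+c\tau)\exp\Big(\frac1{1+c\tau}\int_0^t\big(\rho(s)-c\big)\dd s\Big),\qquad t\ge0 .
\end{equation}
If they fail, then some periodic two-regime signal with average below $c$ has $\Lambda(\rho)>0$.
\end{corollary}

\begin{proof}
Take $\rho_-=0$, so that $\xi_-=-\min\{c,r_0\}$, and let $\rho_+>c$ be arbitrary. If $r_0>0$, then
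$L(0)=c$ and $L'(0)=1+c\tau$. The tangent to $\xi$ at $\rho_1=c$ is $\ell(b)=(b-c)/(1+c\tau)$.
Condition (ii) says exactly that $\ell(0)\ge\xi_-$. In that case Theorem~\ref{thm:path} gives
\eqref{eq:gronwall}, and (i) follows.

Suppose (ii) fails. If $r_0=0$, then $p_*=0$. If $r_0>0$, then $r_0<c$ and $|\xi_-|=r_0$. The
derivative of $L(s)/(s+r_0)$ at $0$ has the sign of $r_0(1+c\tau)-c<0$. In both cases
$p_*\rho_+<c$. Apply Corollary~\ref{cor:fraction} with $p\in(p_*,c/\rho_+)$.
\end{proof}

\begin{remark}[Many regimes and random regimes]
\label{rem:many}
Let finitely many regimes have ratios $\rho_z\ge0$ and limiting frequencies $\pi_z$. If
$\sum_z\pi_z\rho_z>c$, then Lemma~\ref{lem:basic}, used as in the proof of
Theorem~\ref{thm:main}(ii), gives an unstable fast periodic path with these frequencies. Under
condition (ii), the value $\sum_z\pi_z\rho_z=c$ is thus the exact worst-case threshold for any
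number of regimes. All our upper bounds are pathwise. They apply almost surely to an ergodic regime
process, whatever its switching speed.
\end{remark}

\subsection{Noncommuting networks}

\begin{corollary}[Dimension-free network bound]
\label{cor:network}
Let the finitely many matrices $A_z$ in \eqref{eq:network} be arbitrary. Fix a norm on $\R^n$, and
put $\rho(t)=\|A_{Z(t)}\|$ in the induced operator norm. Then
$\|\lambda(t)\|\le y_\rho(t)\,\|\lambda(0)\|$, with equality when each $A_z$ is a nonnegative
multiple of the identity. Hence all the upper bounds above hold for \eqref{eq:network} with the same
constants.
\end{corollary}

\begin{proof}
Expand $\lambda$ as in \eqref{eq:neumann} and take norms term by term.
\end{proof}

For a shared kernel with $r_0>0$, this relaxes the condition $\|A_z\|<c$ of
\cite[Proposition~4.4]{HM}, imposed in every regime, to a condition on occupation times.

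%% ============================================================================
\section{The optimal logarithmic norm of the Markovian lift}
\label{sec:lognorm}
%% ============================================================================

Let $g(t)=\sum_{j=1}^N\nu_je^{-r_jt}$, with $\nu_j>0$ and distinct $r_j>0$. In the variables
$X=(y,w_1,\dots,w_N)$, equation \eqref{eq:mode} becomes $\dot X=M(\rho(t))X$, where
\[
\dot y=-cy+\rho\,u(X),\qquad \dot w_j=y-r_jw_j,\qquad u(X)=\sum_j\nu_jw_j .
\]
Write $M_\pm=M(\rho_\pm)$. For an inner product $P$ on $\R^{N+1}$, the logarithmic norm is
$\mu_P(M)=\max_{X\ne0}P(MX,X)/P(X,X)$. Varying $P$ is the same as taking the Euclidean logarithmic
norm after a linear change of coordinates.

\begin{theorem}[Optimal inner product]
\label{thm:lognorm}
For $0<p<1$ and $\bar\rho=(1-p)\rho_-+p\rho_+$,
\[
\inf_P\big[(1-p)\,\mu_P(M_-)+p\,\mu_P(M_+)\big]=\Xi(\bar\rho).
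\]
\end{theorem}

\begin{proof}
Every solution satisfies $\|X(t)\|_P\le\|X(0)\|_P\exp\int_0^t\mu_P(M(\rho(s)))\dd s$. Together with
Theorem~\ref{thm:main}(ii), this shows that the infimum is at least $\Xi(\bar\rho)$.

For the converse, note that $L(s_0+)=0$ for these kernels, so $\xi$ is strictly increasing. The
proof of Theorem~\ref{thm:main} therefore supplies an admissible $\ell$ with
$\ell(\bar\rho)=\Xi(\bar\rho)$. Keep the notation of the proof of Theorem~\ref{thm:path}.

\emph{Step 1: a control system.} Let $e=(1,0,\dots,0)$ and consider $\dot X=M_-X+ef$. Its impulse
response is $u(e^{tM_-}e)=h(t)$. It is controllable by the Hautus test. Indeed, a left eigenvector
of $M_-$ that annihilates $e$ has at most one nonzero entry, because the $r_j$ are distinct. The
first column of $M_-$ forces its entries to sum to zero, which is impossible.

For $s>\xi_-$, the positive vector $X_s=(1,(s+r_1)^{-1},\dots,(s+r_N)^{-1})$ satisfies
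$M_-X_s\le sX_s$ entrywise. Since $M_-$ has nonnegative off-diagonal entries, its spectral abscissa
is at most $\xi_-$. Hence $H\star f$ is the linear function $U(X)=u\big((\zeta-M_-)^{-1}X\big)$ of
the state.

\emph{Step 2: a semidefinite form.} We use the required supply of \cite{Wil}. Let $W(X)$ be the
infimum of $V(0)$ over bounded, compactly supported inputs that drive the system from rest to $X$
at time $0$. By Lemma~\ref{lem:key}, $V(0)$ is a nonnegative quadratic form in $f$. Its infimum
over the fibres of a linear surjection is again a nonnegative quadratic form. So $W$ is such a
form, and $W\ge U^2$.

Extending an input by an arbitrary bounded $f$ on $[0,t]$ shows that
\[
W(X(t))\le e^{2\eta t}W(X(0))+2m\int_0^te^{2\eta(t-s)}f\,(2aU-u+\beta f)\dd s .
\]
Take $f=(\rho_\pm-\rho_-)u$, differentiate at $t=0$, and use \eqref{eq:pointwise}. For the
associated bilinear form this gives
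\begin{equation}
\label{eq:lmi}
W(M_\pm X,X)\le\ell(\rho_\pm)\,W(X,X).
\end{equation}

\emph{Step 3: removing the null space.} By \eqref{eq:lmi} and Gr\"onwall's inequality, the null
space $\mathcal N$ of $W$ is invariant under $M_\pm$. On $\mathcal N$ we have $U=0$, and so
$u(X)=U((\zeta-M_-)X)=0$. Thus $M_+=M_-$ on $\mathcal N$. Given $\eps>0$, choose an inner product
$P_0$ on $\mathcal N$ in which this restriction has logarithmic norm at most
$\xi_-+\eps\le\ell(\rho_\pm)+\eps$.

Choose a complement $\mathcal N'$ of $\mathcal N$ and put $P=W|_{\mathcal N'}\oplus\delta P_0$. Both
$M_\pm$ are block triangular in this decomposition, and their off-diagonal blocks have $P$-norm
$O(\sqrt\delta)$. For small $\delta$ we obtain $\mu_P(M_\pm)\le\ell(\rho_\pm)+2\eps$. Since $\ell$
is affine, the weighted average is at most $\Xi(\bar\rho)+2\eps$.
\end{proof}

%% ============================================================================
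\section{Analytic examples}
\label{sec:examples}
%% ============================================================================

\subsection{The tempered fractional kernel}

Let $g(t)=\theta^\alpha t^{\alpha-1}e^{-\theta t}/\Gamma(\alpha)$, with $0<\alpha<1$ and
$\theta>0$. Then $r_0=\theta$, $\tau=\alpha/\theta$ and $L(s)=(s+c)(1+s/\theta)^\alpha$. By
Corollary~\ref{cor:average}, the averaged test is valid exactly when
\[
\theta\ge(1-\alpha)\,c .
\]
The parameters $\alpha=0.7$, $\theta=0.5$, $c=1$ of \cite[Section~7]{HM} satisfy this condition.
For that kernel, every bounded nonnegative signal with average below $1$ is stable, however
supercritical the individual regimes are.

Suppose instead that $\theta<(1-\alpha)c$, and take $\rho_-=0$. The function $L(s)/(s+\theta)$ is
minimal at $s_*=((1-\alpha)c-\theta)/\alpha>0$. If $\rho_+\ge L(s_*)$, then \eqref{eq:pstar} gives
the critical average
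\[
p_*\rho_+=\Big(\frac{\theta}{1-\alpha}\Big)^{1-\alpha}\Big(\frac{c-\theta}{\alpha}\Big)^{\alpha}.
\]
This is a weighted geometric mean, and the corresponding arithmetic mean is the frozen threshold
$c$. For example, if $\alpha=\frac12$, $\theta=0.1$, $c=1$ and $\rho_+\ge5.4$, the critical average
is $0.6$.

\subsection{Resonance outside the hypotheses}

For a general two-regime system, a \emph{frozen mixture} is the autonomous equation whose memory
term is a convex combination of those of the two regimes. Theorem~\ref{thm:main} bounds the
switched growth rate by the concave majorant of the growth rates of the frozen mixtures. We now
show that neither hypothesis on the kernel can be dropped.

\begin{proposition}[Two counterexamples]
\label{prop:counter}
Consider $\dot y=-cy+G_\pm*y$ with $y(0)=1$, in either of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
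\item $c=1$ and $G_\pm(t)=(1\pm\eps)\,t^2e^{-t}/2$, a shared kernel that is not completely monotone;
\item $c=2$ and $G_\pm(t)=(1\pm2\eps)e^{-t}+(2\mp3\eps)e^{-2t}$, two completely monotone kernels
that are not proportional.
\end{enumerate}
For all small $\eps>0$, the growth rate of the frozen mixtures is concave in the mixing weight and
vanishes at equal weights. Nevertheless, alternating the regimes at intervals of length $\pi/4$
makes $y$ grow exponentially.
\end{proposition}

\begin{proof}
Let $\chi(t)=\pm1$ indicate the regime. In case (a), put $v=(t^2e^{-t}/2)*y$, so that
$y=(\partial+1)^3v$. In case (b), put $v=(e^{-t}-e^{-2t})*y$, so that
$y=(\partial+1)(\partial+2)v$. Then
\[
D(\partial)v=\eps\chi(t)\,B(\partial)v,
\]
with initial data $(0,\dots,0,1)$, where
\[
\text{(a)}\ \ D(s)=(s+1)^4-1,\ \ B(s)=1;\qquad
\text{(b)}\ \ D(s)=s^3+5s^2+5s,\ \ B(s)=1-s .
\]
In both cases $0$ is a simple zero of $D$, and all other zeros have negative real part.

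A frozen mixture replaces $\eps\chi$ by a constant $\delta\in[-\eps,\eps]$. Its growth rate is the
root near $0$ of $D(s)/B(s)=\delta$. The quotient $D/B$ equals $4s+6s^2+O(s^3)$ in (a) and
$5s+10s^2+O(s^3)$ in (b). It is increasing and convex near $0$, so the root is concave in $\delta$
and vanishes at $\delta=0$.

Now let $\chi(t)=\sum_{k\ne0}\chi_ke^{4ikt}$ be the square wave of period $\pi/2$. The monodromy
matrix is analytic in $\eps$. At $\eps=0$ it has the simple dominant eigenvalue $1$, with constant
Floquet solution. Hence there is a dominant Floquet solution
\[
e^{\Lambda t}\big(1+\eps v_1(t)+\eps^2v_2(t)+\cdots\big),\qquad
\Lambda=\eps\Lambda_1+\eps^2\Lambda_2+\cdots,
\]
with periodic $v_j$. At first order, $D(\partial)v_1+\Lambda_1D'(0)=B(0)\chi$. Averaging over a
period gives $\Lambda_1=0$, and for $k\ne0$ the Fourier coefficients of $v_1$ are
$B(0)\chi_k/D(4ik)$. Averaging the second-order equation shows that $\Lambda_2D'(0)$ is the mean of
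$\chi\,B(\partial)v_1$. Therefore
\[
\Lambda_2=\frac{B(0)}{D'(0)}\sum_{k\ne0}|\chi_k|^2\,\re\frac{B(4ik)}{D(4ik)} .
\]
The quantity $\re\big(B(i\omega)\overline{D(i\omega)}\big)$ equals $\omega^4-6\omega^2$ in (a) and
$\omega^4-10\omega^2$ in (b). Both are positive for $|\omega|\ge4$, so $\Lambda_2>0$.

At $\eps=0$ our solution $v$ tends to $1/D'(0)\ne0$. By continuity, it has a nonzero component
along the dominant Floquet solution for small $\eps$. The operator mapping $v$ to $y$ does not
annihilate constants, so $y$ also grows at the rate $\Lambda>0$.
\end{proof}

%% ============================================================================
\section{Discussion}
\label{sec:discussion}
%% ============================================================================

For a shared completely monotone kernel, the frozen characteristic equation determines the worst
growth compatible with a given range and average of the branching ratio. The frozen criterion of
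\cite{HM} can therefore be relaxed up to the fraction \eqref{eq:pstar}, and no criterion based only
on the occupation fraction of two regimes can go further. Evaluating this fraction takes two frozen
growth rates and a minimization in one real variable.

The identity \eqref{eq:symbol} explains why intermediate switching frequencies do not matter. A
slope condition at one real point makes a quadratic form positive at all frequencies. In a finite
lift, the same form produces nearly optimal inner products for the logarithmic norm.

The results concern the intensity block, and their exactness is for scalar modes with nonnegative
gains. For a particular nonnormal network, Corollary~\ref{cor:network} can be conservative. With
three or more regimes and all frequencies prescribed, Theorem~\ref{thm:main} gives an upper bound.
Remark~\ref{rem:many} shows that it locates the exact threshold when $r_0>0$ and
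$1/r_0\le1/c+\tau$, but we have not determined the exact rate in general. For regime-dependent
kernels, Proposition~\ref{prop:counter} shows that an exact answer must account for resonance.

\end{document}
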